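# Effective resistance and percolation in DropConnect

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shalova, Schlichting and Peletier showed that gradient descent with DropConnect slowly decreases a regularizer along the zero-loss set. They found one regularizer for Gaussian filters and another for Bernoulli filters. We ask how small these can be made in a given architecture, and which architectures can be made insensitive to the noise.

For networks without biases the two types of noise behave very differently. The Gaussian regularizer is the energy of an electrical flow, and the effective resistance of the architecture bounds the error from below, for all weights and at every noise level. Bernoulli DropConnect can be corrected up to the scale at which the retained edges stop percolating. A fully connected ReLU network of width $n$ tolerates Gaussian DropConnect exactly up to depth $o(n^2)$. It tolerates Bernoulli DropConnect of the same variance up to depth $\exp(\Theta(n^2))$.

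## 1 Introduction

### 1.1 Two forms of DropConnect

Let $L(w)=\frac1N\sum_i(f_w(x_i)-y_i)^2$ be the loss of a neural network, and let $\Gamma=\{L=0\}$. DropConnect [WZZ+] trains with the noise-injected loss
$$\hat L(w,\eta)=L(w\odot(1+\eta)),$$
where the filters $\eta_e$ are independent and centered, with variance $\sigma^2$. *Gaussian* filters are normally distributed. *Bernoulli* filters equal $-1$ with probability $p\in(0,1)$ and $p/q$ with probability $q=1-p$, so that $\sigma^2=p/q$.

Shalova, Schlichting and Peletier [SSP, Section 5.1.1] proved, under smoothness and non-degeneracy assumptions, that for small step size and small $\sigma$ the iterates follow the constrained gradient flow
$$\partial_tW=-P_{T\Gamma}\nabla\mathrm{Reg}(W),\qquad W(t)\in\Gamma .\tag{1}$$
On $\Gamma$ their Gaussian and Bernoulli regularizers are
$$\mathrm{Reg}_G(w)=\frac1N\sum_i|w\odot\nabla_wf_w(x_i)|^2,\qquad \mathrm{Reg}_B(w)=\sum_eL(w^{\setminus e}),\tag{2}$$
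where $w^{\setminus e}$ is $w$ with coordinate $e$ set to zero. They also observe that the second reduces to the first when third-order terms are discarded.

Both flows look for weights that resist the noise. We ask how far this can go: **what does the architecture allow, and does the answer depend on the type of filter?** We consider networks without biases, with ReLU or other positively homogeneous activations, and write $\|y\|^2=\frac1N\sum_iy_i^2$.

### 1.2 The Gaussian case

The numbers $w_e\partial_{w_e}f_w(x)$ satisfy Kirchhoff's current law at every neuron. Hence $\mathrm{Reg}_G$ is the power dissipated when every weight is replaced by a unit resistor. This suggests that the relevant quantity is the effective resistance $R$ between the inputs and the output. That remains true when the noise is not small.

**Formal Theorem A.** *In every architecture $\mathrm{Reg}_G\ge R\|y\|^2$ on $\Gamma$. For Gaussian filters of any variance, and for all weights,*
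$$\mathbb E\hat L(w,\eta)\ge\bigl(1-e^{-c(\sigma)R}\bigr)\|y\|^2,\qquad c(\sigma)\sim\sigma^2\ \text{ as }\sigma\to0 .$$
*For fully connected ReLU networks of width $n\to\infty$ and depth $D\sim\tau n^2$,*
$$\inf_w\mathbb E\hat L(w,\eta)\longrightarrow(1-e^{-\sigma^2\tau})\|y\|^2 .$$

### 1.3 The Bernoulli case

The proof of Theorem A uses the fact that a small rescaling of a Gaussian filter is hard to detect. A rescaled Bernoulli filter can be recognized from a single non-zero value, so this argument fails. One obstruction remains: the output is zero when no path of retained edges crosses the network [DS]. We show that it is essentially the only one.

**Formal Theorem B.** *Fix any $p\in(0,1)$. If the retained edges of an architecture connect input to output with high probability, then two copies of it and a small decoder can transmit a positive number almost exactly. For fully connected ReLU networks of width $n$, the largest depth $D$ at which $\hat L$ can tend to zero in probability satisfies*
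$$\tfrac14-o(1)\le\frac{\log D}{n^2\log(1/p)}\le1+o(1).$$

The difference is already visible in (2). The infimum of $\mathrm{Reg}_G$ grows like $D/n^2$, while that of $\mathrm{Reg}_B$ stays of order $1/n$ at every depth.

### 1.4 Contributions

1. We identify $\mathrm{Reg}_G$ with an electrical energy. In linear networks on any graph, the flow (1) converges to the electrical current unless the current through some neuron approaches zero (Theorem 4.1).
2. We prove a resistance bound at every Gaussian noise level (Theorem 4.2).
3. We show that percolation suffices for Bernoulli filters, after doubling the network and adding a decoder (Theorem 4.4).
4. For fully connected ReLU networks we find the asymptotic infima of both regularizers, the exact limiting Gaussian loss, and the logarithm of the maximal Bernoulli depth up to a factor of four (Theorem 5.2).

## 2 Related Work

**Linear networks.** The closest predecessor of Theorem A is the work of Mianjy and Arora [MA]. They bound the Dropout regularizer of a layered linear network from below in terms of its widths, and characterize equality. Pal et al. [PLVH] relate DropConnect on one layer to Dropout, and Senen-Cerda and Sanders [SS] study convergence on general graphs. In a linear network the expected loss depends only on $\sigma^2$, so it cannot separate the two filters.

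**Conservation laws.** The current law in Lemma 3.1 is the conservation of synaptic saliency of Tanaka et al. [TKYG]. The quantities $Q_v$ in the proof of Theorem 4.1 appear in [DHL].

**Limits on depth.** Schoenholz et al. [SGGS] and Pretorius et al. [PBKK] show that multiplicative noise limits signal propagation for random weights. Our lower bounds hold for all weights. Devlin and Sanders [DS] study dropout as percolation and show that the loss of crossing paths can stop training. The upper bound in Theorem B is their obstruction, and our contribution is the converse.

**Approximation and fault tolerance.** Manita et al. [MPP+] prove universal approximation for dropout networks of unrestricted size, and Yao [Y] obtains rates. Replicating neurons, with a special first layer, follows [MPP+]. Correcting faults by redundancy and voting goes back to von Neumann [vN].

**Tools.** The proof of Theorem 4.2 adapts the spin-wave argument of statistical mechanics [MW, MS], with the rescaling of neurons as the continuous symmetry. Theorem 4.4 uses the isolation lemma of Mulmuley, Vazirani and Vazirani [MVV], along with their device of placing costs in exponents.

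## 3 Notation and Preliminaries

### 3.1 Problem setting

An *architecture* is a finite acyclic directed graph $(V,E)$, possibly with parallel edges. The vertices without incoming edges are the *inputs*. There is a single vertex $o$ without outgoing edges, the *output*, and it is not an input. All other vertices are *hidden*.

Each non-input vertex has an activation with $s_v(\lambda z)=\lambda s_v(z)$ for $\lambda\ge0$, such as $z_+$ or $z$. We set $h_v=x_v$ at the inputs, and elsewhere
$$z_v=\sum_{e=(u,v)}w_eh_u,\qquad h_v=s_v(z_v),\qquad f_w(x)=h_o .$$
At a kink, derivatives are computed by backpropagation with any fixed value of $s_v'(0)$. With this convention (2) defines both regularizers on all of $\Gamma$.

For $\phi:V\to\mathbb R$ and $e=(u,v)$ we write $d\phi_e=\phi(v)-\phi(u)$. Positive constants $c,C$ may change from line to line.

### 3.2 Electrical networks

For $\theta\in\mathbb R^E$ let $\mathrm{In}_v(\theta)$ be the sum of $\theta$ over the edges entering $v$. We call $\theta$ a *flow of strength $a$* if $\mathrm{In}_o(\theta)=a$ and the incoming and outgoing sums agree at every hidden vertex. Negative entries are allowed.

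The *effective resistance* is
$$R=\min\{|\theta|^2:\theta\text{ is a flow of strength }1\},$$
and the minimizer $\iota$ is the *unit current*. We use two standard facts [LP, Chapters 2 and 3]. First, $|\iota_e|\le1$. Second, $\iota=dU$ for a potential $U$ that vanishes on the inputs and has $U(o)=R$. Summation by parts then gives
$$\theta\cdot\iota=aR\qquad\text{for every flow $\theta$ of strength $a$.}\tag{3}$$

**Lemma 3.1.** *(i) If $\phi$ vanishes on the inputs, then $f_{w\odot e^{d\phi}}=e^{\phi(o)}f_w$.*

*(ii) The vector $j(w,x)=w\odot\nabla_wf_w(x)$ is a flow of strength $f_w(x)$.*

*Proof.* For (i), induction along the graph shows that $h_v$ is multiplied by $e^{\phi(v)}$.

For (ii), let $g_v=\partial f/\partial h_v$, so that $j_e=w_eh_us_v'(z_v)g_v$ for $e=(u,v)$. The incoming sum at $v$ is $z_vs_v'(z_v)g_v=h_vg_v$. At a hidden vertex the outgoing sum is also $h_vg_v$, by the chain rule. Finally, $g_o=1$. ∎

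### 3.3 The isolation lemma

**Lemma 3.2** [MVV]. *Give the elements of an $m$-element set independent uniform costs in $\{1,\dots,Q\}$. With probability at least $1-m/Q$, a given non-empty family of subsets has exactly one member of minimal total cost.*

Indeed, once the other costs are fixed, at most one value of the cost of an element puts it in some but not all of the minimal members.

## 4 Main Results

### 4.1 The regularizer as an energy

**Theorem 4.1.** *(i) In every architecture, for all $w\in\Gamma$,*
$$\mathrm{Reg}_G(w)=R\|y\|^2+\frac1N\sum_i|j(w,x_i)-y_i\iota|^2 .$$

*(ii) Suppose that all activations are the identity, that there is one input, and that the only data point is $(1,1)$. Then $\mathrm{Reg}_G=\mathrm{Reg}_B=:\mathrm{Reg}$ on $\Gamma$, and $\inf_\Gamma\mathrm{Reg}=R$.*

*Let $W$ be a maximal solution of (1) such that*
$$\inf_{t}\ \min_{v\text{ hidden}}|\mathrm{In}_v(j(W(t)))|>0.\tag{4}$$
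*Then $W$ is global and converges exponentially fast to a point with $j=\iota$. Condition (4) holds if $\mathrm{Reg}(W(0))<R+\mathrm{In}_v(\iota)^2/d_v$ for all hidden $v$, where $d_v$ is the in-degree.*

*Proof.* For (i), expand the square and use (3) and Lemma 3.1(ii).

In the setting of (ii), $\Gamma=\{f=1\}$ is a smooth hypersurface, since $j\ne0$ on it. The output is affine in each weight, so deleting $e$ changes it by $-j_e$. Thus both regularizers equal $|j|^2=R+|j-\iota|^2$.

*Coordinates.* Let $\Gamma_*$ be the open subset of $\Gamma$ on which all $\mathrm{In}_v(j)=h_vg_v$ are non-zero. There
$$w_e=\frac{j_e}{\mathrm{In}_v(j)}\,\frac{h_v}{h_u},\qquad e=(u,v),\tag{5}$$
with $h=1$ at the input and the output.

Conversely, take a flow $j$ of strength one with all $\mathrm{In}_v(j)\ne0$, and non-zero numbers $h_v$ at the hidden vertices. Define $w$ by (5). Forward induction shows that the neurons take the values $h_v$, and backward induction gives $g_v=\mathrm{In}_v(j)/h_v$. So $w\in\Gamma_*$, and its flow is $j$. Hence $(j,h)$ are smooth coordinates on $\Gamma_*$.

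A strictly positive flow exists, so flows with all $\mathrm{In}_v\ne0$ are dense. This proves $\inf_\Gamma\mathrm{Reg}=R$.

*Compactness.* Rescaling a hidden neuron as in Lemma 3.1(i) preserves $\Gamma$ and $j$. The velocity in (1) is therefore orthogonal to this rescaling, which means that
$$Q_v=\sum_{e\text{ into }v}w_e^2-\sum_{e\text{ out of }v}w_e^2$$
is constant in time.

Along the solution $|j|$ is bounded, and by (4) we have $|\mathrm{In}_v(j)|\ge c_0>0$. Call an edge *heavy* if $|j_e|\ge c_0/|E|$. Every hidden vertex has a heavy incoming edge and a heavy outgoing edge.

Put $\phi=\log|h|$, and let $\omega$ be the maximum of $0$ and the values $d\phi_e$ on heavy edges. Following heavy edges back to the input and forward to the output gives $|\phi|\le|V|\omega$. By (5) and $te^{2t}\ge-1$,
$$C\omega\ge\sum_vQ_v\phi(v)=\sum_ew_e^2\,d\phi_e=\sum_{e=(u,v)}\frac{j_e^2}{\mathrm{In}_v(j)^2}e^{2d\phi_e}d\phi_e\ge c\,\omega e^{2\omega}-C .$$
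So $\omega$ is bounded, and $W$ stays in a compact subset of $\Gamma_*$. In particular it is global.

*Convergence.* On this compact set the coordinate metric is comparable to the Euclidean metric. Hence $|P_{T\Gamma}\nabla\mathrm{Reg}|^2$ is comparable to $|j-\iota|^2=\mathrm{Reg}-R$. It follows that $\mathrm{Reg}-R$ and $|\partial_tW|$ decay exponentially.

The last assertion follows from
$$|\mathrm{In}_v(j)-\mathrm{In}_v(\iota)|^2\le d_v|j-\iota|^2\le d_v\bigl(\mathrm{Reg}(W(0))-R\bigr).\qquad∎$$

### 4.2 Gaussian filters

**Theorem 4.2.** *Fix any architecture, weights $w$, input $x$ and $\sigma>0$. Let $F=f_{w\odot(1+\eta)}(x)$ with Gaussian filters, and put $J=\sigma^{-2}+2$. Then*
$$\mathbb P(a\le|F|\le b)\le\frac12\sqrt{\frac JR}\,\log\frac ba\qquad(0<a<b).\tag{6}$$
*Moreover, with an absolute constant $C_0$,*
$$(\mathbb E|F|)^2\le\varrho\,\mathbb EF^2,\qquad\varrho=\exp\Bigl(-\frac{\sigma^2R}{1+C_0\sigma^2}\Bigr).\tag{7}$$
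*Consequently $\mathbb E\hat L(w,\eta)\ge(1-\varrho)\|y\|^2$ for every data set.*

*Proof.* Regard $F$ as a function of $\xi=1+\eta$, and let $\mathbb P_\lambda$ be the law of $\xi\odot e^{\lambda\iota}$. Since $\iota=dU$, Lemma 3.1(i) shows that
$$\text{$F$ under $\mathbb P_\lambda$ has the law of $e^{\lambda R}F$ under $\mathbb P_0$.}\tag{8}$$

*Proof of (6).* The derivative at $\lambda=0$ of the log-density of $\mathbb P_\lambda$ is
$$S=\sum_e\iota_e\Bigl(\frac{\eta_e}{\sigma^2}+\frac{\eta_e^2}{\sigma^2}-1\Bigr),\qquad\text{with }\mathbb ES^2=JR .$$
Let $\psi\in C^1(\mathbb R)$ be bounded with bounded derivative. Differentiating $\mathbb E_\lambda[\psi(\log|F|);F\ne0]$ in the two ways given by (8) yields
$$R\,\mathbb E[\psi'(\log|F|);F\ne0]=\mathbb E[\psi(\log|F|)S;F\ne0]\le\|\psi\|_\infty\sqrt{JR}.$$
Take $\psi$ non-decreasing, with $\psi'=1$ on $[\log a,\log b]$, and let $\|\psi\|_\infty$ decrease to $\frac12\log(b/a)$.

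*Proof of (7).* Let $\rho_t$ be the density of $\mathcal N(e^t,e^{2t}\sigma^2)$. For $|t|\le\frac14$ a Gaussian integral gives
$$\log\int\frac{\rho_0^2}{\rho_t}=\log\frac{e^{2t}}{\sqrt{2e^{2t}-1}}+\frac{(e^t-1)^2}{\sigma^2(2e^{2t}-1)} .$$
The two terms are $2t^2+O(|t|^3)$ and $\sigma^{-2}(t^2+O(|t|^3))$. Their sum is therefore at most $Jt^2(1+C_1|t|)$, for an absolute constant $C_1\ge2$.

Put $\lambda=1/(J+C_1)\le\frac14$, so that $J\lambda(1+C_1\lambda)=1-C_1^2\lambda^2\le1$. By Cauchy–Schwarz, (8) and $|\iota_e|\le1$,
$$(\mathbb E|F|)^2\le\mathbb E_{-\lambda}F^2\prod_e\int\frac{\rho_0^2}{\rho_{-\lambda\iota_e}}\le e^{-2\lambda R+J\lambda^2(1+C_1\lambda)R}\,\mathbb EF^2\le e^{-\lambda R}\,\mathbb EF^2 .$$
This is (7) with $C_0=C_1+2$.

Finally, $\mathbb E(F-y)^2\ge\mathbb EF^2-2|y|(\varrho\,\mathbb EF^2)^{1/2}+y^2\ge(1-\varrho)y^2$. ∎

**Remark 4.3** (Unfiltered edges). If some edges carry no filter, the same proof applies after contracting them, because $U$ is then constant across those edges. Unfiltered skip connections thus act as short circuits. Gaussian Dropout on neurons is covered by splitting each neuron into two vertices joined by a filtered edge. For $D$ layers of width $n$ this gives $R=D/n$.

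### 4.3 Bernoulli filters

Constants in this section depend only on $p$. We specify networks by their *effective weights* $w_e/q$, which are the values of the weights when retained. A path is *open* if all its edges are retained.

A network with one input acts on $x\ge0$ as multiplication by its random *gain* $g=f_{w\odot(1+\eta)}(1)$.

**Theorem 4.4.** *Let $H$ be a ReLU architecture with one input and $m$ edges. Let $\pi$ be the probability that an open directed path joins its input to its output. Let $K,r\ge1$ be integers with $2^r>m^2K$.*

*Let $H^*$ consist of two copies of $H$ with a common input, whose outputs feed a fully connected ReLU network with $5r+3$ hidden layers of width $3K^2$. Then $H^*$ has weights for which*
$$\mathbb P\bigl(|g-1|>K^{-1/4}\bigr)\le2(1-\pi)+CK^{-1/2}+Cre^{-cK}.\tag{9}$$

**Remark 4.5.** For fixed accuracy, the added part has depth $O(\log m)$ and width $O((\log\log m)^2)$. The term $1-\pi$ cannot be avoided, since $g=0$ with probability at least $(1-\pi)^2$ for all weights. The same enlargement cannot remove the Gaussian obstruction, because the resistance of $H^*$ is at least half that of $H$.

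*Proof of Theorem 4.4.* One copy of $H$ will carry the input almost exactly, up to an unknown integer power of a large number $M$. The other copy will carry a crude estimate, good enough to determine that power. We use the following circuit, which is constructed after this proof.

Call $K$ neurons in one layer a *bundle of value $a>0$* if their values lie in $\{0,a\}$ and at least $q^3K/2$ of them equal $a$.

**Lemma 4.6** (Selection). *Let $1\le k\le2K$. There is a three-layer ReLU circuit of width $kK$, with inputs $t_1,\dots,t_k\ge0$, with $K$ outputs, and with effective weights in $\{0,\pm1\}$. Its filters determine an event $\mathcal G$ with $\mathbb P(\mathcal G^c)\le Ce^{-cK}$, and independent Bernoulli$(q^3)$ variables $\zeta_{il}$, such that:*

*(a) Every output is at most $k\max t$. On $\mathcal G$ every output is at most $\max t$.*

*(b) Suppose that the first non-zero input $t_i$ equals $\max t$. Then on $\mathcal G$ the outputs are $(t_i\zeta_{il})_{l\le K}$, and they form a bundle.*

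*Part 1: The two copies.* Let the input be $1$ and put $M=2^{m+2}K$. In one copy set all effective weights to one. Its output $b$ is the number of open paths, so $1\le b\le2^m$ with probability $\pi$.

In the other copy use effective weights $M^{-c_e}$, with costs $c_e\in\{1,\dots,mK\}$. Its output is $a=\sum_{\gamma\text{ open}}M^{-c(\gamma)}$, where $c(\gamma)$ is the total cost of the path $\gamma$.

Apply Lemma 3.2 to the family of open paths and average over the filters. This shows that the costs can be fixed so that, with probability at least $\pi-1/K$, there is a unique cheapest open path. If $T$ is its cost, then
$$a=a_*M^{-T},\qquad1\le a_*\le1+\frac{2^m}M=1+\frac1{4K},\qquad0\le T\le m^2K<2^r.$$
From now on we work on these two events.

*Part 2: Removing the exponent.* Two selection circuits with $k=1$ turn $a$ and $b$ into bundles. We then use $r$ stages of five layers each, indexed by $\nu=r-1,\dots,0$.

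Stage $\nu$ receives a bundle $(a_l)$ of value $a=a_*M^{-T}$, with $0\le T<2^{\nu+1}$, and a bundle $(b_l)$ of value $b$. Its task is to replace $T$ by $T\bmod2^\nu$. With $\Lambda=M^{2^\nu}$, its first two layers are, before filtering,
$$a_l'=a_l,\qquad b_l'=b_l,\qquad\chi_l=\Bigl(\Lambda a_l-2\sum_{l'}b_{l'}\Bigr)_+,$$
$$t_l=\Bigl(\Lambda a_l'-2\sum_{l'}\chi_{l'}\Bigr)_+,\qquad t_{K+l}=a_l',\qquad b_l''=b_l'\qquad(1\le l\le K).$$

- If $T\ge2^\nu$, then $\Lambda a\le2b$. Require that each $\chi_l$ has a retained edge from a non-zero $b_{l'}$. Then all $\chi_l$ vanish, and $t_l\in\{0,\Lambda a\}$ for $l\le K$. Require also an open path $a_l\to a_l'\to t_l$ from some non-zero $a_l$.
- If $T<2^\nu$, then $\Lambda a\ge M\ge4Kb$. So $\chi_l\ge\Lambda a/2$ whenever $a_l\ne0$ and the edge $a_l\to\chi_l$ is retained. Require that each $t_l$ with $l\le K$ is reached by an open path $a_{l'}\to\chi_{l'}\to t_l$ from a non-zero $a_{l'}$. Then $t_1=\dots=t_K=0$. Require also an open path $a_l\to a_l'\to t_{K+l}$ from some non-zero $a_l$.

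In both cases we also require that some $b_l''$ is non-zero.

There are $K+2$ requirements. Each asks that one of at least $q^3K/2$ edge-disjoint paths of length at most two is open. Given the earlier layers, they all hold except with probability $(K+2)(1-q^2)^{q^3K/2}\le Ce^{-cK}$.

When they hold, the first non-zero entry of $(t_1,\dots,t_{2K})$ is its maximum. It equals $\Lambda a$ in the first case and $a$ in the second. The last three layers of the stage apply Lemma 4.6 to $(t_i)$ and to $(b_l'')$. They have total width $3K^2$ and produce the bundles needed by the next stage.

*Part 3: Output.* Except with probability $Cre^{-cK}$ all stages succeed, and the last bundle has value $a_*$. The output neuron sums this bundle with effective weights $1/(q^4K)$. By Lemma 4.6(b), we then have $g=a_*B/(q^4K)$, where $B$ is binomial with parameters $K$ and $q^4$.

By Chebyshev's inequality, $|B/(q^4K)-1|\le\frac12K^{-1/4}$ except with probability $CK^{-1/2}$. Together with the bound on $a_*$ this proves (9). ∎

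*Proof of Lemma 4.6.* For $i\le k$ and $l\le K$ the three layers are, before filtering,
$$u_{il}=t_i,\qquad v_{il}=\Bigl(u_{il}-\sum_{i'<i}\sum_{l'}u_{i'l'}\Bigr)_+,\qquad o_l=\sum_iv_{il}.$$
Let $\zeta_{il}$ indicate that the path $t_i\to u_{il}\to v_{il}\to o_l$ is open. Let $\mathcal G$ be the event that

- $\sum_l\zeta_{il}\ge q^3K/2$ for every $i$, and
- for all $i'<i$ and all $l$, one of the $K$ paths $t_{i'}\to u_{i'l'}\to v_{il}$ is open.

Hoeffding's inequality and a union bound give
$$\mathbb P(\mathcal G^c)\le ke^{-q^6K/2}+k^2K(1-q^2)^K\le Ce^{-cK}.$$

For all values of the filters we have $v_{il}\le t_i$. On $\mathcal G$ we have
$$v_{il}\le\bigl(t_i-\max_{i'<i}t_{i'}\bigr)_+,$$
where the empty maximum is zero. The right-hand sides sum over $i$ to $\max t$, which proves (a).

In the situation of (b), this bound gives $v_{i'l}=0$ for all $i'\ne i$. Moreover $v_{il}$ receives no negative input, since all earlier inputs vanish. Hence $o_l=t_i\zeta_{il}$. ∎

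## 5 Examples

### 5.1 Fully connected networks

Consider $d$ inputs, $D$ hidden layers of $n$ ReLU neurons, and a linear output. By symmetry the unit current is uniform in each layer, so
$$R=\frac1{dn}+\frac{D-1}{n^2}+\frac1n .\tag{10}$$

**Assumption 5.1.** The data set is fixed, its labels are positive, and some fully connected ReLU network without biases interpolates it.

Let $D=D_n\to\infty$ as $n\to\infty$, with $\sigma$ and $p$ fixed. We say that the networks *tolerate* a filter if there are weights $w_n$ with $\hat L(w_n,\eta)\to0$ in probability.

**Theorem 5.2.** *Let Assumption 5.1 hold.*

*(i) With error terms that are uniform in $D$,*
$$\inf_\Gamma\mathrm{Reg}_G=\frac D{n^2}\|y\|^2+O\Bigl(\frac1n\Bigr),\qquad\inf_\Gamma\mathrm{Reg}_B=\frac1n\|y\|^2+O\Bigl(\frac1{n^2}\Bigr).$$

*(ii) Gaussian filters are tolerated if and only if $D=o(n^2)$. If $D/n^2\to\tau\in[0,\infty]$, then*
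$$\inf_w\mathbb E\hat L(w,\eta)\to(1-e^{-\sigma^2\tau})\|y\|^2 .$$

*(iii) Bernoulli filters are tolerated if $\limsup n^{-2}\log D<\frac14\log\frac1p$, and are not tolerated if $Dp^{n^2}\to\infty$. If $\log D=o(\sqrt n)$, then also $\mathbb E\hat L(w_n,\eta)\to0$ for some uniformly bounded weights $w_n$.*

*Proof.* *Replication.* A *template* is a layered ReLU network of width at most $n_0$ whose last layer is a single ReLU neuron. To replicate it, replace that neuron by $n$ copies and every other non-input neuron by $k=\lfloor n/n_0\rfloor$ copies. Join each copy of $u$ to each copy of $v$ with weight $w_{uv}/k$. Edges from the inputs keep their weights, and unused neurons get zero weights. Without noise, each copy has the value of its original.

Fix a template with $D_0$ layers that interpolates the data. After adding a layer, we may assume that its first layer computes $(\pm x_u)_+$ and that its second layer uses only the differences of these pairs. We call its replica the *encoder*.

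Under either filter, each of the last $n$ neurons of the encoder equals $y_i+O(n^{-1/2})$ in $L^2$ on input $x_i$. To see this, note that $\mathbb E(\xi x)_+-\mathbb E(-\xi x)_+=x$ for $\xi=1+\eta_e$. So each second-layer preactivation has the correct mean, and it is a sum of $O(n)$ independent terms of size $O(1/n)$ in $L^2$. Each later layer is Lipschitz in the averages of the previous one and adds centered noise of variance $O(1/n)$.

*Part (i), Gaussian.* The lower bound follows from Theorem 4.1(i) and (10).

For the upper bound, follow the encoder by weights all equal to $1/n$. The current in each template edge is shared equally among its copies, so the encoder contributes $O(1/n)$ to $\mathrm{Reg}_G$. Each later hidden layer contributes $\|y\|^2/n^2$, and the output contributes $\|y\|^2/n$.

*Part (i), Bernoulli.* Deleting an output edge $e=(v,o)$ changes the output by $-w_eh_v$. Since $\sum_vw_eh_v=y_i$, Cauchy–Schwarz gives $\mathrm{Reg}_B\ge\|y\|^2/n$.

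For the upper bound, let $a,b,c\ge0$ and $t=(a-b)_+$. Their median is
$$(a-t)+(c-a+t)_+-(c-b-t)_+,$$
which is a ReLU circuit with three layers and width four. Build a template of depth $D$ and bounded width from the following parts, in order:

1. three disjoint copies of the interpolating template;
2. stages that each consist of three disjoint median circuits, all reading the three previous outputs;
3. one final median circuit.

We adjust $D$ modulo three by appending at most two identity layers to each of the first three copies. Replicate this template and use output weights $1/n$.

Each layer sees only the averages over the copies of the previous neurons. Deleting one edge therefore amounts to changing the value of one template neuron. If that neuron precedes the final circuit, at most one input of the next medians is wrong, and the output is unchanged.

The final circuit has $O(n^2)$ edges. Deleting one changes a single copy by $O(1/n)$, and hence the output by $O(1/n^2)$. These edges contribute $O(1/n^2)$ in total, and the output edges contribute $\|y\|^2/n$.

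*Part (ii).* Fix $x_i$, let $F$ be the noisy output, and let $F_\ell$ be its conditional expectation given the first $\ell$ hidden layers. Then $F_\ell=\Psi(z)$, where $z$ is the vector of preactivations in layer $\ell$ and $\Psi$ is Lipschitz and positively homogeneous.

Let $\ell\ge2$ and condition on the earlier layers. The $z_v$ are then independent normal variables, with means $\mu_v$ and variances $\varsigma_v^2$. By Cauchy–Schwarz, $\mu_v^2\le n\varsigma_v^2/\sigma^2$. Coordinates with $\varsigma_v=0$ vanish and can be discarded.

Differentiating $\mathbb E\Psi(e^\lambda z)=e^\lambda\mathbb E\Psi(z)$ at $\lambda=0$ gives $\mathbb E\Psi=\mathrm{Cov}(\Psi,S)$, where
$$S=\sum_v\Bigl(\frac{z_v(z_v-\mu_v)}{\varsigma_v^2}-1\Bigr),\qquad\mathbb ES^2=\sum_v\Bigl(\frac{\mu_v^2}{\varsigma_v^2}+2\Bigr)\le\frac{n^2}{\sigma^2}+2n .$$
So the conditional variance of $F_\ell$ is at least $F_{\ell-1}^2/(n^2/\sigma^2+2n)$. Iterating,
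$$\mathbb EF^2\ge\Bigl(1+\frac{\sigma^2}{n^2+2\sigma^2n}\Bigr)^{D-1}(\mathbb EF)^2 .$$
The prefactor tends to $e^{\sigma^2\tau}$. The last line of the proof of Theorem 4.2 now gives the lower bound on the loss.

For the upper bound when $\tau=\infty$, take $w=0$. When $\tau<\infty$, follow the encoder by weights $1/n$. Lemma A.1 gives
$$\mathbb EF\ge y_i-o(1),\qquad\mathbb EF^2\le e^{\sigma^2\tau}y_i^2+o(1).$$
Multiplying the output weights by $e^{-\sigma^2\tau}$ gives mean square error at most $(1-e^{-\sigma^2\tau})y_i^2+o(1)$.

In particular $D=o(n^2)$ implies tolerance. Conversely, assume tolerance and apply (6) with $a=e^{-\varepsilon}y_1$ and $b=e^\varepsilon y_1$. This gives $\limsup R\le J\varepsilon^2$ for every $\varepsilon>0$, so $D=o(n^2)$ by (10).

*Part (iii).* If $Dp^{n^2}\to\infty$, then with probability tending to one all $n^2$ edges of some layer are dropped. On that event $\hat L=\|y\|^2$.

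For the positive statements we feed one last-layer neuron of the encoder into a network with one input. Its gain $g$ is independent of the encoder. It therefore suffices to obtain $g\to1$, in $L^2$ or in probability respectively.

Suppose first that $\log D=o(\sqrt n)$, and put $K=\lfloor\sqrt n\rfloor$. Use selection circuits in series, the first with $k=1$ and the others with $k=K$, and effective output weights $1/(q^4K)$. We adjust the depth modulo three in the template. These weights are uniformly bounded.

Let $X$ be the number of circuits whose event $\mathcal G$ fails. On $\{X=0\}$ we have $g=B/(q^4K)$ with $B$ binomial as before. Lemma 4.6(a) gives $0\le g\le q^{-4}K^X$ in all cases. Since the circuits have independent filters,
$$\mathbb E(g-1)^2\le\frac1{q^4K}+q^{-8}\Bigl[\bigl(1+CK^2e^{-cK}\bigr)^D-1\Bigr]\to0 .$$

It remains to treat $D\ge n^4$ with $\limsup n^{-2}\log D<\frac14\log\frac1p$. Put $K=\lfloor\sqrt{n/3}\rfloor$ and $r=n^3$. Let $H$ be fully connected, with one input and $D-D_0-5r-4$ hidden layers of width $\lfloor n/2\rfloor$. The encoder followed by $H^*$ has exactly $D$ hidden layers, each of width at most $n$.

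Since $\log m=O(n^2)$, we have $2^r>m^2K$ for large $n$. Lemma A.2 with small $\delta$ gives $\pi\to1$. Theorem 4.4 now gives $g\to1$ in probability. ∎

### 5.2 Locally connected networks

Consider a one-dimensional locally connected network without weight sharing. Its vertices are the integer pairs $(\ell,u)$ with $0\le\ell\le D$ and $|u|\le D-\ell$. There is an edge from $(\ell,u')$ to $(\ell+1,u)$ whenever $|u-u'|\le1$.

A flow of strength one sends total current one through each layer, and the $k$-th layer from the output has $3(2k-1)$ edges. Cauchy–Schwarz gives $R\ge\frac16\log D$. By Theorem 4.2, for Gaussian filters and all weights,
$$\mathbb E\hat L\ge\bigl(1-D^{-\kappa}\bigr)\|y\|^2,\qquad\kappa=\frac{\sigma^2}{6(1+C_0\sigma^2)} .$$
At any fixed noise level, therefore, such networks asymptotically do no better than the zero predictor as the depth grows.

## 6 Discussion and outlook

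### 6.1 Biases

A bias is an edge from a constant input. Theorems 4.1(i) and 4.2 remain true with such edges, but these edges short-circuit the network, so $R$ no longer grows with the depth. The Gaussian depth limit is thus specific to networks without biases. It concerns the magnitude of the output, and does not restrict its sign.

### 6.2 The limits of the Bernoulli result

Theorem 4.4 is an existence result that uses extremely large weights. We do not claim that training finds them. The separation from Gaussian filters also holds for bounded weights and for the expected loss, but there we have proved it only for $\log D=o(\sqrt n)$.

We have not closed the factor of four in Theorem 5.2(iii). It arises because each of the two copies of $H$ receives half of the neurons, and therefore a quarter of the edges.

The construction needs the retained weights to be exact. If they also carry Gaussian filters of any fixed variance, then (6) applies conditionally on the Bernoulli filters, and tolerance again forces $D=o(n^2)$.

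### 6.3 What the constrained flow selects

By Theorems 4.1(i) and 5.2(i), points with nearly minimal $\mathrm{Reg}_G$ carry approximately the electrical current when $D\gg n$. For $\mathrm{Reg}_B$, the uniform averaging network costs at least of order $D/n^2$, far more than an error-correcting network. It remains open whether the Bernoulli flow (1) discovers error correction from typical initial weights.

## A Auxiliary results

**Lemma A.1** (Averaging layers). *Let a layer of $n$ non-negative neurons have values $y+o(1)$ in $L^2$, uniformly over the neurons, where $y>0$. Follow it by $(\tau+o(1))n^2$ ReLU layers of width $n$ and a linear output, with $\tau<\infty$. Let all these weights equal $1/n$ and carry independent Gaussian filters. Then the output satisfies $\mathbb EF\ge y-o(1)$ and $\mathbb EF^2\le e^{\sigma^2\tau}y^2+o(1)$.*

*Proof.* Let $\bar h_\ell$ be the average of the values $h^\ell$ in layer $\ell$. Define $\varepsilon_\ell\in[0,\sigma]$ by $\bar h_\ell\varepsilon_\ell=\sigma|h^\ell|/n$, with $\varepsilon_\ell=0$ if $\bar h_\ell=0$.

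Given layer $\ell$, the next values are $\bar h_\ell X_v$, where $X_v=(1+\varepsilon_\ell Z_v)_+$ and the $Z_v$ are independent standard normal variables. The negative part of $1+t$ is at most $t^6$, so conditionally
$$1\le\mathbb EX_v\le1+15\varepsilon_\ell^6,\qquad\mathrm{Var}\,X_v\le\varepsilon_\ell^2,\qquad\mathbb EX_v^2\le1+\varepsilon_\ell^2 .$$
Put $A_\ell=\mathbb E\bar h_\ell^2$, $B_\ell=\mathbb E\bar h_\ell^2\varepsilon_\ell^2$ and $E_\ell=\mathbb E\bar h_\ell^2\varepsilon_\ell^6$. With $C$ depending on $\sigma$,
$$A_\ell\le A_{\ell+1}\le A_\ell+\frac{B_\ell}n+CE_\ell,\qquad B_{\ell+1}\le\frac{\sigma^2}n(A_\ell+B_\ell),\qquad E_{\ell+1}\le\frac C{n^3}A_\ell .$$

Only the last bound needs a further argument. Let bars denote averages over $v$. On $\{\bar X\ge\frac12\}$,
$$\bar X^2\varepsilon_{\ell+1}^6\le\sigma^6n^{-3}\bigl(\overline{X^2}\bigr)^3\bar X^{-4}\le16\sigma^6n^{-3}\,\overline{X^6}.$$
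On the complement, which has conditional probability at most $e^{-n/8\sigma^2}$, the left-hand side is at most $\sigma^6$.

Initially $A=y^2+o(1)$ and $B,E=O(1/n)$, so the first two steps change $A$ by $o(1)$. After them, $B_\ell\le(\sigma^2/n+Cn^{-2})A_\ell$; this follows by applying the recursion for $B$ twice and using $B\le\sigma^2A$. Hence
$$A_{\ell+1}\le(1+\sigma^2n^{-2}+Cn^{-3})A_\ell.$$
At the last layer $\mathbb EF^2=A+B$ and $\mathbb EF=\mathbb E\bar h$. Since $\mathbb E\bar h_\ell$ is non-decreasing, both claims follow. ∎

**Lemma A.2** (Crossing probability). *Fix $p,\delta\in(0,1)$. For all large $k$, a fully connected architecture with one input and $D\ge2$ hidden layers of width $k$ satisfies*
$$1-\pi\le p^{(1-\delta)k}+D\,2^kp^{(1-\delta)k^2}+(1-q^2)^k .$$

*Proof.* Let $N_\ell$ be the number of vertices in layer $\ell$ reached by open paths. Then $N_0=1$, and given $N_\ell=a$ the variable $N_{\ell+1}$ is binomial with parameters $k$ and $1-p^a$. With $\lambda=(1-\delta)k$,
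$$\mathbb E[p^{\lambda N_{\ell+1}}\mid N_\ell=a]\le(p^a+p^\lambda)^k .$$

For $a\ge\lambda$ this is at most $2^kp^{\lambda k}$. For $1\le a<\lambda$ it is at most $p^{\lambda a}$, provided that $1+p^{\lambda-a}\le p^{-\delta a}$. This inequality holds for large $k$, as one sees by treating $a\le\lambda/2$ and $a>\lambda/2$ separately. For $a=0$ the conditional expectation equals $1=p^{\lambda a}$.

Therefore
$$\mathbb P(N_\ell=0)\le\mathbb Ep^{\lambda N_\ell}\le p^\lambda+\ell\,2^kp^{\lambda k}.$$
Finally, any vertex of layer $D-1$ is joined to the output by $k$ edge-disjoint paths of length two. All of them fail to be open with probability $(1-q^2)^k$. ∎
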